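# Task Diversity and Length Generalization in In-Context Regression: A Minimax Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained sequence models solve new regression tasks from a prompt, and the best they can do is the Bayes predictor for the unknown task prior. For nonparametric priors, it has not been known how many pretraining tasks are needed to approach this predictor, or what is lost when test prompts are longer than pretraining prompts. We answer both questions for in-context linear regression with Hölder smooth priors. One formula gives the minimax excess risk in terms of the number $n$ of tasks, their individual lengths, and the test length $K$. The bounds match up to logarithmic factors, or up to $n^{o(1)}$ for prompts shorter than $\log n$. Extrapolating from a long pretraining length $k$ turns the rate $n^{-1}$ into $n^{-k/K}$. In contrast, two examples per task give the rate $n^{-1+o(1)}$ for all $K=o(\log n)$, while one example does not. The proofs treat a prompt as a diffusion with matrix-valued time and build on the diffused approximation method of Fu, Yang, Wang and Chen (2024).

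## 1 Introduction

A transformer pretrained on many regression tasks can solve a new one from a few examples in its prompt (Garg et al., 2022). The usual explanation is Bayesian: pretraining learns the distribution of tasks, and the model then computes a posterior mean (Xie et al., 2022).

Two resources limit this mechanism. One is the number of distinct pretraining tasks, which Raventós et al. (2023) found to control the behavior of trained models. The other is prompt length, since models are often used on longer prompts than they were trained on. This raises two questions:

> *How many tasks are needed to match the Bayes predictor of an unknown nonparametric prior?*
> *To what extent can many short prompts replace long ones?*

Wu et al. (2024) studied the first question for Gaussian priors, and Kong et al. (2020) studied the second for finite mixtures. To our knowledge, neither has a minimax answer for nonparametric priors.

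Our approach comes from the theory of conditional diffusion models. Fu et al. (2024) write a density as a Gaussian times a Hölder function that is bounded below. Its diffused score is then a linear term plus a ratio of Gaussian convolutions. They expand the Hölder function once, in local functions whose diffusion is explicit, and obtain an approximation valid at all times. The Bayes predictor of in-context regression has the same form. The linear term is ridge regression, and the time is a random matrix determined by the prompt. Our contributions are as follows.

- We construct one expansion of the prior that approximates the Bayes predictor at all lengths (Theorem 3.2).
- We determine the minimax excess risk for corpora of mixed lengths (Theorems 4.1 and 4.2). Minimizing the next-token loss over a suitable model attains this rate at all test lengths beyond those in the corpus (Theorem 4.3).
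- We derive explicit laws for length generalization, with transitions at pretraining lengths $2$, $\log n$ and $n^{2/(2\beta+d)}$ (Propositions 5.1–5.4). Here $\beta$ is the smoothness and $d$ the dimension.

### 1.1 Related Work

**Theory of in-context learning.** Wu et al. (2024) analyze linear attention under a Gaussian prior, including a mismatch of lengths. Wakayama and Suzuki (2025) call the excess risk over the Bayes predictor the *Bayes gap* and bound it from above. Kim et al. (2024) and Ching et al. (2026) give sufficient numbers of tasks for attaining the minimax rate in the prompt length. Our bounds are two-sided in the number of tasks.

**Learning priors.** Yang et al. (2015) estimate Hölder priors over VC classes, and Lee and Kennedy (2026) study smooth populations of parameters. Empirical Bayes theory gives nearly parametric regret when the same noise levels occur in training and testing (Jiang and Zhang, 2009; Soloff et al., 2025). Our noise covariances are random, unbounded, and differently distributed at test time.

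**Diffusion and deconvolution.** Diffused bases originate with Oko et al. (2023). Two regimes of Proposition 5.1 parallel the score estimation rates of Dou et al. (2024). For deterministic isotropic noise, exponents given by a ratio of variances are classical in deconvolution (Pensky and Vidakovic, 1999; Lacour, 2006). Our weighting of prompts follows Delaigle and Meister (2008), and our wave packets are the coherent states of Bargmann (1961). The link between linear observations and diffusions also appears in Montanari (2023).

### Paper Organization

Section 2 sets up the problem. Section 3 treats approximation, Section 4 estimation, and Section 5 the consequences for length generalization. All proofs are in the appendices.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma$ for the standard Gaussian density on $\mathbb R^d$. For $\zeta=a+i\omega\in\mathbb C^d$, set $|\zeta|_M^2=a^\top Ma+\omega^\top M\omega$. The symbols $\lesssim$ and $\asymp$ hide constants depending on $d$ and the class parameters $\beta,B$. The symbol $\approx$ also hides powers of $\log n$. Throughout, $n$ exceeds a constant and $R=\sqrt{2\log n}$.

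## 2 Preliminaries

**In-context regression.** A task $w\in\mathbb R^d$ has density $f\gamma$, where $f$ is unknown. A prompt of length $k$ is $D=(X,y)$, where $X\in\mathbb R^{k\times d}$ has independent $N(0,1)$ entries and $y=Xw+\xi$ with independent $\xi\sim N(0,I_k)$. Its law is $P_f^k$.

The learner observes $n$ independent prompts $D_i\sim P_f^{k_i}$, each from its own unobserved task. It then receives a fresh prompt $D\sim P_f^K$ and predicts the response at a query $x\sim N(0,I_d)$. Unless stated otherwise, all lengths are at least $d+4$.

The Bayes prediction is $x^\top\mu_f(D)$, where $\mu_f(D)=\mathbb E[w\mid D]$. Projecting a predictor onto linear functions of $x$ can only improve it, so we consider predictions $x^\top\hat\mu(D)$. Their excess squared error is

$$\mathrm{Gap}(\hat\mu)=\mathbb E\,|\hat\mu(D)-\mu_f(D)|^2,$$

with the expectation taken over the corpus and the test prompt.

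**Prompts as diffusions.** Put

$$W=X^\top X,\qquad V=W^{-1},\qquad \Sigma=(I+W)^{-1},\qquad A=I-\Sigma=(I+V)^{-1},\qquad m=\Sigma X^\top y.$$

Let $\mathbb E_k$ denote expectation at length $k$ under the Gaussian prior $f\equiv1$. Under that prior, $w\mid D\sim N(m,\Sigma)$ and $m\mid X\sim N(0,A)$. For $g\in L^2(\gamma)$, define

$$h_g=\mathbb E_k[g(w)\mid D]=(g*N(0,\Sigma))(m).$$

With gradients taken in $m$, we have $\Sigma\nabla h_g=\mathbb E_k[(w-m)g(w)\mid D]$. Since $\Sigma\preceq I$, both $g\mapsto h_g$ and $g\mapsto\Sigma\nabla h_g$ are contractions in $L^2$. Bayes' rule gives

$$\frac{dP_f^k}{dP_1^k}=h_f,\qquad \mu_f=m+\frac{\Sigma\nabla h_f}{h_f}. \tag{1}$$

**Hölder functions.** Let $p=\lceil\beta\rceil-1$. The norm $\|g\|_{\mathcal H^\beta}$ is the largest sup norm of a derivative of order at most $p$, plus the largest $(\beta-p)$-Hölder constant of a derivative of order $p$.

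**Visibility of a frequency.** With $S\sim\chi^2_{k-d+1}$, define

$$\lambda_k(r)=\mathbb E\,e^{-r^2/S},\qquad \Lambda(r)=\sum_{i=1}^n\lambda_{k_i}(r),\qquad J_K(r)=\Big(\frac{1+r}{K+r}\Big)^2\lambda_K(r).$$

One can read $\Lambda(r)$ as the effective number of prompts that see frequency $r$ of the prior. The weight $J_K(r)$ is the cost of missing that frequency at test length $K$.

## 3 Bayes Predictor Approximation

### 3.1 One Approximation for All Lengths

We use the condition under which Fu et al. (2024) obtain their fast rate.

**Assumption 3.1.** For fixed $\beta>1$ and $B\ge2$, the function $f$ belongs to

$$\mathcal P(B)=\Big\{f:\ \|f\|_{\mathcal H^\beta}\le B,\ \ f\ge 1/B,\ \ \int f\gamma=1\Big\}.$$

For $\zeta=a+i\omega$, define wave packets, coefficients and a synthesis operator by

$$e_\zeta(w)=e^{\zeta^\top w-|a|^2},\qquad c_g(\zeta)=\int g\,e_\zeta\,\gamma,\qquad \mathsf TG=\pi^{-d}\int_{\mathbb C^d}G(\zeta)\,\overline{e_\zeta}\,d\zeta.$$

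The coefficient $c_g(\zeta)$ measures frequency $\omega$ near location $a$. Each packet diffuses in closed form:

$$h_{e_\zeta}=\exp\big(\zeta^\top m+\tfrac12\zeta^\top\Sigma\zeta-|a|^2\big). \tag{2}$$

Let $\Omega_r=\{|a|\le R,\ |\omega|\le r\}$. For real $g$, define the plug-in predictor

$$\mu[g]=m+\frac{\Sigma\nabla h_g}{\max\{h_g,1/B\}}.$$

**Theorem 3.2.** *Under Assumption 3.1, for every $r\ge1$ and every $K$,*

$$\mathrm{Gap}\big(\mu[\mathsf T(c_f\mathbf 1_{\Omega_r})]\big)\lesssim J_K(r)\,r^{-2\beta}+\frac1{K^2n}.$$

See Appendix A for the proof.

**Dependence on the prompt.** The predictor depends on $d+d(d+1)/2$ statistics of the prompt, yet the coefficient region has volume $\approx r^d$. The matrix $\Sigma$ enters only through (2), so it costs no dimensions.

**Comparison with Fu et al. (2024).** A uniform Taylor approximation of $f$ at resolution $1/r$ gives the factor $r^{-2\beta}$. Packets give the further factor $\lambda_K(r)$, because diffusion damps their residual. This factor determines the rate of length generalization.

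### 3.2 Proof Overview

The lower bound on $f$ keeps the denominator in (1) away from zero. It therefore suffices to approximate the numerator and denominator separately. Both are linear in $f$, and diffused packets are almost orthogonal, so the error splits over frequencies.

At test time, the energy at frequency $\omega$ is damped by $e^{-\omega^\top\Sigma\omega}$. During pretraining, a prompt measures that frequency with precision about $e^{-\omega^\top V\omega}$. These factors can be far apart for a given prompt. However, shifting the Wishart matrix $W$ by the identity shows that their means are comparable. This is why the single function $\lambda_k$ governs both sides.

## 4 From Approximation to Pretraining: Statistical Results

Let $\mathfrak M=\inf_{\hat\mu}\sup_{f\in\mathcal P(B)}\mathrm{Gap}(\hat\mu)$, and define

$$\mathrm{Rate}(t)=\sup_{r\ge1}\ J_K(r)\,\min\Big\{r^{-2\beta},\ \frac{t\,r^d}{\Lambda(r)}\Big\},\qquad L=\frac{(\log n)^{2d+2}}{\lambda_{k_{\min}}(R)},$$

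where $k_{\min}=\min_ik_i$. The parameter $t$ acts as a divisor of the number of tasks. By Lemma D.1(b), $L\le(\log n)^{2d+2}e^{2\sqrt{\log n}}$ always holds, and $L\asymp(\log n)^{2d+2}$ if $k_{\min}\ge\log n$.

Let $r_t$ solve $\Lambda(r)=t\,r^{2\beta+d}$. For $(\log n)^{-d}\le t\le L$, we have $1\le r_t\le n$.

### 4.1 The Minimax Bayes Gap

Let $\hat w_i=V_iX_i^\top y_i$ be the least squares estimate from prompt $i$. Set

$$Z_i(\zeta)=e_\zeta(\hat w_i)\,e^{-\zeta^\top V_i\zeta/2},\qquad \tau_i(\zeta)=e^{-|\zeta|^2_{V_i}},\qquad \hat c=\frac{\sum_i\tau_iZ_i}{\sum_i\mathbb E\tau_i}.$$

The denominator does not depend on $f$. Our estimate of the prior is $\hat f=\mathsf T(\hat c\,\mathbf 1_{\Omega_{r_L}})$, which is real by symmetry and does not depend on $K$.

**Theorem 4.1.** *Under Assumption 3.1, $\mathrm{Gap}(\mu[\hat f])\lesssim\mathrm{Rate}(L)$ for every $K$.*

**Theorem 4.2.** *For all $k_1,\dots,k_n$ and $K$, we have $\mathfrak M\gtrsim\mathrm{Rate}\big((\log n)^{-d}\big)$.*

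The proofs are in Appendices B.1 and B.2.

**Minimax optimality.** The theorems imply

$$(\log n)^{-d}\,\mathrm{Rate}(1)\ \lesssim\ \mathfrak M\ \lesssim\ L\,\mathrm{Rate}(1).$$

They are stronger than this display, since their slack lies in the number of tasks. When the rate varies slowly with $n$, they determine $\mathfrak M$ up to constants. The lower bound applies to every architecture and training algorithm.

### 4.2 Pretraining with the Next-Token Loss

Each prior $g\gamma$ defines a next-token predictor. By (1) and the chain rule, its cumulative log loss on the corpus equals $-\sum_i\log h_g(D_i)$ plus a term free of $g$.

Fix a sufficiently large constant $B'$. Let $\mathcal M_r$ consist of those $g\in\mathcal P(B')$ whose Fourier transform is supported in the ball of radius $2(r+R)$. This class is compact under locally uniform convergence. Let $\hat f_r$ minimize the log loss over it.

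**Theorem 4.3.** *Under Assumption 3.1, $\mathrm{Gap}(\mu_{\hat f_{r_1}})\lesssim L\,\mathrm{Rate}(1)$ for every $K\ge\max_ik_i$.*

The proof, in Appendix B.3, brackets the model by diffused local Taylor polynomials. The theorem shows that the ordinary pretraining loss extrapolates at the optimal rate when the model shares one prior across lengths.

## 5 Further Applications: Length Generalization and Corpus Design

In Sections 5.1 and 5.2, every pretraining prompt has length $k$. All results of this section are proved in Appendix C.

### 5.1 Long Pretraining Prompts

**Proposition 5.1.** *Let $k_\star=n^{2/(2\beta+d)}$. If $k,K\ge\log^2n$, then*

$$\mathfrak M\approx\begin{cases}K^{d/2-1}/n, & K\le\min\{k,k_\star\},\\[2pt] K^{-2}\,n^{-\frac{2\beta-2}{2\beta+d}}, & k_\star\le\min\{k,K\},\\[2pt] K^{-2}\,k^{1-\beta}\,\big(k^{\beta+d/2}/n\big)^{k/K}, & k\le\min\{K,k_\star\}.\end{cases}$$

*If instead $d+4\le k\le k_\star^{1-\epsilon}$ for a fixed $\epsilon>0$, and $K\ge(k+\log n)\log n$, then*

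$$\mathfrak M\asymp K^{-2}\big((k+\log n)\log n\big)^{1-\beta}.$$

**The price of extrapolation.** Pretraining length $k_\star$ suffices for all test lengths. Below $k_\star$, testing at twice the pretraining length halves the exponent of $n$. Far beyond the pretraining length, additional tasks help only logarithmically. For reference, ridge regression without pretraining has gap $O(K^{-2})$.

### 5.2 Short Pretraining Prompts

For $\nu,r\ge0$, define

$$\psi(\nu,r)=s-\nu-\frac\nu2\log\frac s\nu,\qquad s=\frac{\nu+\sqrt{\nu^2+8r^2}}2,$$

with $\psi(0,r)=\sqrt2\,r$. This function is continuous, homogeneous of degree one, and strictly increasing in $r$.

**Proposition 5.2.** *Let $2\le k\le K$ and $K\ge d+4$. Suppose $k/\log n\to\kappa$ and $K/\log n\to\kappa'<\infty$. If $u$ solves $\psi(\kappa,u)=1$, then*

$$\mathfrak M=n^{-\psi(\kappa',u)+o(1)}.$$

*In particular, $\mathfrak M=n^{-1+o(1)}$ when $K=o(\log n)$.*

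**Proposition 5.3.** *If $d\ge2$, $k=1$ and $K\ge d+4$ is fixed, then $\mathfrak M\ge n^{-0.77}$ for all large $n$.*

**Why two examples suffice.** Among $n$ short prompts, some have unusually large covariates and carry as much information along certain directions as long prompts. A packet involves two directions, $a$ and $\omega$, and two covariates can span both. With $k=2$ and $K\sim\log n$, the rate is $n^{-0.377\ldots}$. For $k=2$ and large $\kappa'$, the exponent is about $(\tfrac12\log n)/K$, as if the pretraining length were $\tfrac12\log n$.

### 5.3 Mixing Short and Long Prompts

**Proposition 5.4.** *Let $\log^2n\le k<K<k'$, with the ratios of these lengths fixed. Suppose $n_1$ prompts have length $k$ and $n_2\ge1$ have length $k'$, where $n_1\ge\max\{n_2,k^{\beta+d/2}\}$. Then*

$$\mathfrak M\approx\min\Big\{k^{-1-\beta}\Big(\frac{k^{\beta+d/2}}{n_1}\Big)^{k/K},\ \frac{k^{d/2-1}}{n_1^{\theta}\,n_2^{1-\theta}}\Big\},\qquad \theta=\frac{1/K-1/k'}{1/k-1/k'}.$$

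The two kinds of data thus combine through a geometric mean. For lengths $K/2$ and $2K$, the effective number of tasks in the second term is $n_1^{1/3}n_2^{2/3}$.

## 6 Conclusion

We have determined how the number and lengths of pretraining prompts control the Bayes gap of in-context linear regression. The bounds are sharp up to logarithmic factors, or up to $n^{o(1)}$ for very short prompts. They assume fixed dimension, Gaussian covariates, and a prior comparable to a Gaussian. They do not describe gradient training of generic transformers, and the exact exponent for $k=1$ remains open.

# Appendix

## A Proof of Theorem 3.2

The proof has three steps: linearize the ratio, diffuse the packets, and truncate the coefficients. The Wishart estimates we need are collected in Appendix D. Write

$$\|g\|_K^2=\mathbb E_K\big[|\Sigma\nabla h_g|^2+\|\Sigma\|^2|h_g|^2\big].$$

**Lemma A.1 (Linearize the ratio).** *For $f\in\mathcal P(B)$ and real $g\in L^2(\gamma)$, we have $\mathrm{Gap}(\mu[g])\lesssim\|g-f\|_K^2$.*

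*Proof.* We have $1/B\le h_f\le B$ and $|\nabla h_f|\le\sqrt dB$. Hence

$$|\mu[g]-\mu_f|\le B|\Sigma\nabla h_{g-f}|+\sqrt dB^3\|\Sigma\|\,|h_{g-f}|.$$

Square this and use $dP_f^K/dP_1^K\le B$. ∎

**Lemma A.2 (Diffuse the packets).** *For $g\in L^2(\gamma)$, we have $\int|c_g|^2=\pi^d\int|g|^2\gamma$ and $\mathsf Tc_g=g$. For $G\in L^2(\mathbb C^d)$,*

$$\mathbb E_k|h_{\mathsf TG}|^2\lesssim\int|G|^2\lambda_k(|\omega|)\,d\zeta,\qquad \|\mathsf TG\|_K^2\lesssim\int|G|^2(1+|a|^2)J_K(|\omega|)\,d\zeta. \tag{3}$$

*Proof.* Completing the square gives

$$c_g(\zeta)=e^{-|a|^2/2}\int g(w)\gamma(w-a)e^{i\omega^\top w}dw. \tag{4}$$

Plancherel's theorem in $\omega$, followed by integration in $a$, gives the first identity. So $g\mapsto\pi^{-d/2}c_g$ is an isometry with adjoint $\pi^{d/2}\mathsf T$. It follows that $\mathsf T$ is bounded and $\mathsf Tc_g=g$.

By continuity, it suffices to prove (3) for compactly supported $G$. From (2) and $m\mid X\sim N(0,A)$,

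$$\big|\mathbb E_k[h_{e_\zeta}\overline{h_{e_{\zeta'}}}\mid X]\big|=\exp\big(-\tfrac12|\zeta-\zeta'|_A^2-\tfrac12|\zeta|_\Sigma^2-\tfrac12|\zeta'|_\Sigma^2\big).$$

The function $e^{-|\zeta|_A^2/2}$ has integral $(2\pi)^d/\det A$. Young's convolution inequality therefore gives

$$\mathbb E_k\big[|h_{\mathsf TG}|^2\mid X\big]\lesssim\det(A)^{-1}\int|G|^2e^{-\omega^\top\Sigma\omega}\,d\zeta.$$

Applying $\Sigma\nabla$ replaces $G$ by $G\,\Sigma\bar\zeta$, and $|\Sigma\bar\zeta|^2\le|\Sigma\omega|^2+|a|^2\|\Sigma\|^2$. Average over $X$ using Lemma D.1(a), (c) and (d). ∎

**Lemma A.3 (Truncate the coefficients).** *If $\|g\|_{\mathcal H^\beta}\lesssim1$ and $r\ge1$, then $\int_{|\omega|\ge r}|c_g|^2d\zeta\lesssim r^{-2\beta}$ and*

$$\int_{\Omega_r^c}|c_g|^2(1+|a|^2)J_K(|\omega|)\,d\zeta\lesssim J_K(r)r^{-2\beta}+\frac1{K^2n}. \tag{5}$$

*Proof.* Let $u=g\,\gamma(\cdot-a)$. For derivatives of order $p$ and $|t|\le1$, the product rule gives $\|\partial^\alpha u(\cdot+t)-\partial^\alpha u\|_{L^2}\lesssim|t|^{\beta-p}$, uniformly in $a$.

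Apply Plancherel's theorem and average over $|t|\le1/r$. The average of $|e^{i\omega^\top t}-1|^2$ is bounded below when $|\omega|\ge r$. Hence $\int_{|\omega|\ge r}|\omega|^{2p}|\hat u|^2\lesssim r^{2p-2\beta}$. Since $p\ge1$, equation (4) yields

$$\int_{|\omega|\ge r}(1+|\omega|)^2|c_g|^2d\omega\lesssim e^{-|a|^2}r^{2-2\beta},\qquad \int(1+|\omega|)^2|c_g|^2d\omega\lesssim e^{-|a|^2}.$$

The first claim follows. For (5), note that $J_K(t)/(1+t)^2$ is decreasing and at most $K^{-2}$. Use the first bound on $\{|\omega|>r\}$ and the second on $\{|a|>R\}$, where $\int(1+|a|^2)e^{-|a|^2}da\lesssim e^{-R^2/2}=1/n$. ∎

*Proof of Theorem 3.2.* The residual is $\mathsf T(c_f\mathbf 1_{\Omega_r^c})$. Combine Lemma A.1 with (3) and (5). ∎

## B Proofs for Section 4

Taking $r=1$ in the definition shows that $\mathrm{Rate}(t)\gtrsim1/(K^2n)$ for $t\ge1$. The last term of (5) can therefore be absorbed in the upper bounds.

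### B.1 Proof of Theorem 4.1

Given $X_i$ and the task $w_i$, we have $\hat w_i\sim N(w_i,V_i)$. Thus $\mathbb E[Z_i\mid X_i]=c_f(\zeta)$, and $\hat c$ is unbiased.

Under the Gaussian prior, $\hat w_i\mid X_i\sim N(0,I+V_i)$. Since $f\le B$,

$$\mathbb E[|Z_i|^2\mid X_i]\le B\exp\big(2a^\top(I+V_i)a-2|a|^2-a^\top V_ia+\omega^\top V_i\omega\big)=B/\tau_i.$$

By independence and Lemma D.1(b) and (c), for $|a|\le R$,

$$\mathbb E|\hat c-c_f|^2\le\frac B{\sum_i\mathbb E\tau_i}\le\frac B{\lambda_{k_{\min}}(R)\,\Lambda(|\omega|)}.$$

Lemmas A.1–A.3 now give

$$\mathrm{Gap}(\mu[\hat f])\lesssim\frac{R^{d+2}}{\lambda_{k_{\min}}(R)}\int_0^{r_L}\frac{J_K(r)r^{d-1}}{\Lambda(r)}dr+J_K(r_L)r_L^{-2\beta}+\frac1{K^2n}.$$

The second term is at most $\mathrm{Rate}(L)$. For $1\le r\le r_L$, we have $Lr^d/\Lambda(r)\le r^{-2\beta}$, so the integrand is at most $\mathrm{Rate}(L)/(Lr)$. On $[0,1]$, the ratio $J_K/\Lambda$ is comparable to its value at $1$. The integral is therefore $\lesssim\mathrm{Rate}(L)\log n/L$, and the definition of $L$ finishes the proof. ∎

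### B.2 Proof of Theorem 4.2

Fix $r\ge1$ with $\lambda_K(r)\ge1/n$, and let $M=\lceil r/\log n\rceil$. We show that

$$\mathfrak M\gtrsim J_K(r)\min\{r^{-2\beta},\,M^d/\Lambda(r)\}. \tag{6}$$

This suffices. The case $r=1$ gives $\mathfrak M\gtrsim1/(K^2n)$, and every $r$ with $\lambda_K(r)<1/n$ has $J_K(r)r^{-2\beta}\le4/(K^2n)$.

**Step 1 (Construct the priors).** The Fejér kernel $F(t)=M^{-1}\sum_{|j|<M}(1-|j|/M)e^{ijt}$ is nonnegative, and its $M$ translates by multiples of $2\pi/M$ sum to one. For signs $\sigma_l$ indexed by $l\in\{0,\dots,M-1\}^d$, put

$$g_\sigma(w)=\varepsilon\cos\big((\lceil r\rceil+M)w_1\big)\sum_l\sigma_l\prod_{j=1}^dF\Big(w_j-\frac{2\pi l_j}M\Big),\qquad \varepsilon^2=\varepsilon_0^2\min\Big\{r^{-2\beta},\frac{M^d}{\Lambda(r)}\Big\}.$$

Then $|g_\sigma|\le\varepsilon$, and its frequencies satisfy $r\le|\omega|\le r+(2+\sqrt d)M\lesssim r$. Bernstein's inequality for derivatives gives $\|g_\sigma\|_{\mathcal H^\beta}\lesssim\varepsilon_0$. For a small constant $\varepsilon_0$, the function $f_\sigma=(1+g_\sigma)/\int(1+g_\sigma)\gamma$ lies in $\mathcal P(B)$.

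On these frequencies, Lemma D.1(b) gives

$$\lambda_K(|\omega|)\gtrsim\lambda_K(r)^{(1+C/\log n)^2}\gtrsim\lambda_K(r).$$

Hence $J_K(|\omega|)\asymp J_K(r)$.

Let $g=g_\sigma-g_{\sigma'}$, and let $\Delta$ be the sum of the squared moduli of its Fourier coefficients. Each residue class modulo $M$ has at most $2^d$ representatives with nonzero product weight $\prod_j(1-|\omega_j|/M)$, and one has weight at least $2^{-d}$. The cosine produces two disjoint copies of the spectrum. By the discrete Parseval identity,

$$\Delta\asymp\varepsilon^2M^{-d}\,\mathrm{Ham}(\sigma,\sigma').$$

**Step 2 (Remove the Gaussian weight).** Let $u\ge0$ be $2\pi$-periodic with mean $\bar u$. The density of $N(0,A)$ lies between $\gamma(m)e^{-m^\top Vm/2}$ and $\det(A)^{-1}\gamma(m)$. Hence

$$e^{-C\operatorname{tr}V}\,\bar u\lesssim\mathbb E_k[u(m)\mid X]\lesssim\det(A)^{-1}\,\bar u.$$

Passing from $g$ to $h_g$ multiplies Fourier coefficients by $e^{-\omega^\top\Sigma\omega/2}$. Parseval's identity and Lemma D.1 then give

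$$\mathbb E_kh_g^2\lesssim\lambda_k(r)\Delta,\qquad \mathbb E_K\|\Sigma\|^2h_g^2\lesssim J_K(r)\Delta,\qquad \mathbb E_K|\Sigma\nabla h_g|^2\gtrsim J_K(r)\Delta. \tag{7}$$

**Step 3 (Separate the predictors).** By (1),

$$\mu_{f_\sigma}-\mu_{f_{\sigma'}}=\frac{\Sigma\nabla h_g}{1+h_{g_\sigma}}-\frac{h_g\,\Sigma\nabla h_{g_{\sigma'}}}{(1+h_{g_\sigma})(1+h_{g_{\sigma'}})}.$$

Here $|\nabla h_{g_{\sigma'}}|\lesssim\varepsilon_0$. For small $\varepsilon_0$, the bounds (7) therefore give

$$\mathbb E_K|\mu_{f_\sigma}-\mu_{f_{\sigma'}}|^2\gtrsim J_K(r)\Delta.$$

**Step 4 (Test).** The normalizing constants of $f_\sigma$ and $f_{\sigma'}$ differ by $\mathbb E_kh_g$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(P^k_{f_\sigma}\|P^k_{f_{\sigma'}})\lesssim\mathbb E_kh_g^2$. For neighboring sign vectors, the divergence between the corpus laws is thus $\lesssim\Lambda(r)\varepsilon^2M^{-d}\le\varepsilon_0^2$.

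Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that if neighboring divergences are at most $1/2$, then every estimator of $\sigma$ has worst-case expected Hamming error at least $M^d/4$. Given $\hat\mu$, estimate $\sigma$ by the nearest $\mu_{f_\sigma}$ in $L^2(P_1^K)$. The triangle inequality, Step 3 and $h_{f_\sigma}\ge1/B$ give $\mathfrak M\gtrsim J_K(r)\varepsilon^2$. This is (6). ∎

### B.3 Proof of Theorem 4.3

We first bound the error at the pretraining lengths, and then convert it into a bound on packet coefficients.

**Lemma B.1 (Pretraining error).** *Allow any lengths $k_i\ge1$, and compute $\Lambda$ with $\max\{k_i,d+4\}$ in place of $k_i$. For $r\ge1$,*

$$\mathbb E\sum_i\mathbb E_{k_i}h^2_{\hat f_r-f}\lesssim r^d(\log n)^{2d+1}+\Lambda(r)r^{-2\beta}.$$

*Proof.* Put $\rho=r+R$.

*Approximation.* Fix a real even kernel $\chi$ whose Fourier transform is smooth, equals one on the unit ball, and vanishes outside the ball of radius two. Let $\chi_\rho=\rho^d\chi(\rho\,\cdot)$ and $g=f-\chi_\rho*f$. Then $\|g\|_{\mathcal H^\beta}\lesssim1$ and $\|g\|_\infty\lesssim1/\rho$. Hence $\tilde f=(f-g)/(1-\int g\gamma)$ belongs to $\mathcal M_r$ if $B'\ge4B\|\chi\|_{L^1}$.

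For $|\omega|\le r$, let $\varphi(w)=\gamma(w)e^{i\omega^\top w}$. The Fourier transform of $\varphi-\chi_\rho*\varphi$ is a Gaussian, smoothly cut off to distances at least $R$ from its center. Its Sobolev $H^d$ norm is $\lesssim e^{-R^2/4}$, so $\|\varphi-\chi_\rho*\varphi\|_{L^1}\lesssim n^{-1/2}$. By (4), $|c_g|^2\lesssim e^{-|a|^2}/n$ for $|\omega|\le r$.

The quantity $\mathbb E_kh_g^2$ is nondecreasing in $k$, since $h_g$ is a conditional expectation. Using (3), Lemma A.3 and $\Lambda\le n$,

$$\sum_i\mathrm{KL}(P_f^{k_i}\|P_{\tilde f}^{k_i})\lesssim\sum_i\mathbb E_{k_i}h_g^2\lesssim r^d+\Lambda(r)r^{-2\beta}. \tag{8}$$

*Brackets.* Bernstein's inequality gives $|\partial^\alpha u|\le B'(2\rho)^{|\alpha|}$ for $u\in\mathcal M_r$. Cover $[-R,R]^d$ by cubes of side $1/(d\rho)$. On each cube, the Taylor polynomial of degree $q=\lceil\log n\rceil$ has error at most $B'/(q+1)!\le1/n$.

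Round its coefficients, in coordinates scaled by $2\rho$, to multiples of $n^{-2}$, and add $2/n$. Use the constant $B'$ outside the cubes. This produces $U$ with $u\le U\le2B'$ and $\int(U-u)\gamma\lesssim1/n$. The family $\mathcal U$ of all such functions satisfies

$$\log|\mathcal U|\lesssim(R\rho q)^d\log n\lesssim r^d(\log n)^{2d+1}.$$

*Likelihood.* Let $\delta(U)=\sum_i\mathbb E_{k_i}(\sqrt{h_U}-\sqrt{h_f})^2$. Since $\int U\gamma\le1+C/n$,

$$\mathbb E\prod_i\sqrt{h_U(D_i)/h_f(D_i)}=\prod_i\mathbb E_{k_i}\sqrt{h_Uh_f}\le e^{C-\delta(U)/2}.$$

Let $\hat U$ be the bracket of $\hat f_r$. Multiply by $e^{\delta(U)/2}$, sum over $\mathcal U$, and apply Jensen's inequality:

$$\mathbb E\Big[\delta(\hat U)+\sum_i\log\frac{h_{\hat U}(D_i)}{h_f(D_i)}\Big]\le2\log|\mathcal U|+2C.$$

We have $\sum_i\log h_{\hat U}(D_i)\ge\sum_i\log h_{\hat f_r}(D_i)\ge\sum_i\log h_{\tilde f}(D_i)$. So $\mathbb E\delta(\hat U)$ is at most $2\log|\mathcal U|+2C$ plus the left side of (8). Finally, boundedness gives

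$$\sum_i\mathbb E_{k_i}h^2_{\hat f_r-f}\lesssim\delta(\hat U)+n\int(\hat U-\hat f_r)^2\gamma\lesssim\delta(\hat U)+1.\qquad∎$$

**Lemma B.2 (Recover the coefficients).** *For real $g\in L^2(\gamma)$ and $k\ge d+4$,*

$$\mathbb E_kh_g^2\gtrsim\int|c_g|^2\lambda_k(|a|)\lambda_k(|\omega|)\,d\zeta,\qquad \mathbb E_2h_g^2\gtrsim\int|c_g|^2\,\frac{e^{-\sqrt2(|a|+|\omega|)}}{(1+|\zeta|)^{d+4}}\,d\zeta.$$

*Proof.* Fix $X$, of any length $k$, and put $\Gamma=I+XX^\top$. Under the Gaussian prior, $\Gamma^{-1/2}y$ is standard normal in $\mathbb R^k$. Regard $h_g$ as a function of this vector. For $\eta\in\mathbb C^k$,

$$\mathbb E_k[h_ge^{\eta^\top y}\mid X]=e^{\eta^\top\eta/2}\int g(w)e^{\eta^\top Xw}\gamma(w)dw.$$

Its $k$-dimensional packet coefficient at $\Gamma^{1/2}\eta$ therefore has modulus $|c_g(X^\top\eta)|e^{-|\eta|^2/2}$. The isometry of Lemma A.2 gives

$$\mathbb E_k[h_g^2\mid X]=\det(I+W)\;\mathbb E_\eta|c_g(X^\top\eta)|^2,$$

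where $\eta$ has density $\pi^{-k}e^{-|\eta|^2}$.

If $k\ge d+4$, then $X^\top\eta$ has conditional density $\pi^{-d}\det(V)e^{-|\zeta|_V^2}$. The first claim follows from $\det(I+W)\det V\ge1$ and Lemma D.1(c).

If $k=2$, let $H=[\operatorname{Re}\eta,\operatorname{Im}\eta]\in\mathbb R^{2\times2}$. Conditioning on $H$ shows that the unconditional density of $X^\top\eta$ is a constant times

$$\int|\det H|^{-d}\exp\big(-\|H\|_F^2-\tfrac12\|[a,\omega]H^{-1}\|_F^2\big)\,dH.$$

Take $H_0$ diagonal and positive, with squared entries $1+|a|/\sqrt2$ and $1+|\omega|/\sqrt2$. At $H_0$, the exponent is at least $-2-\sqrt2(|a|+|\omega|)$. It changes by $O(1)$ over the matrices $(I+E)H_0$ with $\|E\|\le1/(2+|\zeta|)$. These have volume $\gtrsim(1+|\zeta|)^{-4}$ and determinants $\lesssim1+|\zeta|$. The second claim follows, since $\det(I+W)\ge1$. ∎

*Proof of Theorem 4.3.* Let $g=\hat f_{r_1}-f$. Since $K\ge\max_ik_i$, Lemma D.1(b) shows that $J_K/\Lambda$ is nondecreasing. By Lemma B.2,

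$$\int_{\Omega_{r_1}}|c_g|^2(1+|a|^2)J_K(|\omega|)\,d\zeta\lesssim\frac{R^2}{\lambda_{k_{\min}}(R)}\,\frac{J_K(r_1)}{\Lambda(r_1)}\sum_i\mathbb E_{k_i}h_g^2.$$

By Lemma B.1 and $\Lambda(r_1)=r_1^{2\beta+d}$, the right side has expectation $\lesssim L\,J_K(r_1)r_1^{-2\beta}\le L\,\mathrm{Rate}(1)$. The complement of $\Omega_{r_1}$ is controlled by (5). Conclude with (3) and Lemma A.1, using $B'$ in place of $B$. ∎

## C Proofs for Section 5

Suppose $K\ge k$. Then $J_K(r)r^{-2\beta}$ decreases and $J_K(r)r^d/\Lambda(r)$ increases. Hence

$$\mathrm{Rate}(t)=J_K(r_t)\,r_t^{-2\beta}. \tag{9}$$

Also, $\mathrm{Rate}(1)$ lies between the values of these two functions at any $r\ge1$.

### C.1 Proof of Proposition 5.1

For $k,K\ge\log^2n$, we have $\mathfrak M\approx\mathrm{Rate}(1)$. We evaluate it using Lemma D.2. Frequencies with $r^2>K\log n$ contribute $O(1/(K^2n))$ and can be ignored. For the others, $J_K(r)\asymp K^{-2}r^2e^{-r^2/K}$.

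If $K\le k$, each remaining term is $\lesssim K^{-2}\min\{r^{2-2\beta},r^{d+2}/n\}$. The choice $r^2=\min\{K,k_\star\}$ attains the maximum of this bound up to logarithms.

If $k_\star\le k\le K$, both functions above are $\asymp K^{-2}k_\star^{1-\beta}$ at $r^2=k_\star$.

If $k\le\min\{K,k_\star\}$, take $r^2=k\big(1+\log(n/k^{\beta+d/2})\big)$. Then $\Lambda(r)\asymp k^{\beta+d/2}$, and both functions are $\approx K^{-2}k^{1-\beta}(k^{\beta+d/2}/n)^{k/K}$.

For the last claim, put $r^2=c\,(k+\log n)\log n$. Lemma D.2 gives $\Lambda(r)\ge n^{1-\epsilon/2}$ when $c$ is a small constant, and $\Lambda(r)\le1/n$ when $c$ is large. In both cases $1\le r^{2\beta+d}\le n^{1-\epsilon+o(1)}$. Hence $r_t^2\asymp(k+\log n)\log n\le K$ for $t=(\log n)^{-d}$ and for $t=L$. Then $J_K(r_t)\asymp r_t^2/K^2$. Apply (9) and Theorems 4.1 and 4.2. ∎

### C.2 Proof of Proposition 5.2

Suppose first that $k\ge d+4$. Lemma D.2 gives $\lambda_k(v\log n)=n^{-\psi(\kappa,v)+o(1)}$ uniformly for bounded $v$. Thus $r_1=(u+o(1))\log n$. Theorems 4.1 and 4.2, together with (9), give $\mathfrak M=n^{o(1)}\lambda_K(r_1)$, as claimed.

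Now let $2\le k<d+4$, so that $\kappa=0$ and $u=1/\sqrt2$. The lower bound for length $d+4$ still applies, since examples can be discarded.

For the upper bound, keep two examples per prompt and let $g=\hat f_{\log n}-f$. Since $\lambda_{d+4}(\log n)\le1/n$, Lemma B.1 gives $\mathbb E\,\mathbb E_2h_g^2\le n^{-1+o(1)}$.

Put $r=u\log n$. On $\Omega_r$, Lemma D.1(b) gives $J_K(|\omega|)\le n\lambda_K(r)e^{-\sqrt2|\omega|}$. On the same set, the second weight in Lemma B.2 is at least $n^{-o(1)}e^{-\sqrt2|\omega|}$. Lemmas A.1–A.3 now bound the gap by

$$n^{o(1)}\lambda_K(r)=n^{-\psi(\kappa',u)+o(1)},$$

where the last term of (5) is absorbed because $\lambda_K(r)\ge1/n$. ∎

### C.3 Proof of Proposition 5.3

Let $\ell=\log n$, $j=\lceil0.4\,\ell\rceil$ and

$$u(w)=(2\ell)^{-j/2}\operatorname{Re}(w_1+iw_2)^j.$$

This homogeneous harmonic polynomial lies in the $j$-th Hermite eigenspace. Under $\gamma$, the variable $Q=(w_1^2+w_2^2)/2$ is standard exponential. Hence

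$$\int u^2\gamma=\frac{j!}{2\ell^j}=n^{-b+o(1)},\qquad b=0.4(1-\log0.4)=0.766\ldots$$

Let $\phi$ be a smooth cutoff equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $g=\ell^{-C}u\,\phi(Q-\ell)$. For a large constant $C$, we have $1+g\in\mathcal P(B)$: the derivatives of $u\,\phi(Q-\ell)$ are bounded by powers of $\ell$, and $\int g\gamma=0$ by rotation. Moreover,

$$\int(g-\ell^{-C}u)^2\gamma\le\ell^{-2C}\int_\ell^\infty(t/\ell)^je^{-t}dt=o(1/n).$$

By the contraction property in Section 2, we may replace $g$ by $\ell^{-C}u$ in the following two computations.

*Pretraining.* A prompt of length one depends on $w$ only through $v^\top w$, for a unit vector $v$. We have $\mathbb E[u\mid v^\top w]=u(v)\,\mathrm{He}_j(v^\top w)$, where $\mathrm{He}_j$ is the Hermite polynomial with second moment $j!$. Therefore

$$\mathbb E_1h_u^2\le j!\,(2\ell)^{-j}=n^{-b-0.4\log2+o(1)}=o(1/n).$$

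So the corpus laws for $f=1$ and $f=1+g$ have divergence $o(1)$.

*Testing.* The event $\sqrt\ell\,I\preceq W\preceq2\sqrt\ell\,I$ has probability $n^{-o(1)}$. On it, $\Sigma\succeq I/(1+2\sqrt\ell)$, and the prompt is at least as informative as an observation from $N(w,\ell^{-1/2}I)$. The coordinates of $\nabla u$ lie in the $(j-1)$-th Hermite eigenspace, and $\nabla h_u=h_{\nabla u}$. Mehler's formula gives

$$\mathbb E_K[|\nabla h_u|^2\mid X]\ge(1+\ell^{-1/2})^{-(j-1)}\int|\nabla u|^2\gamma=n^{-b+o(1)}.$$

By (1), $\mathbb E_K|\mu_{1+g}-\mu_1|^2\ge n^{-b-o(1)}$. Le Cam's two-point bound completes the proof. ∎

### C.4 Proof of Proposition 5.4

As in Appendix C.1, only $r^2\le K\log n$ matters. In this range, $\Lambda(r)\asymp n_1e^{-r^2/k}+n_2e^{-r^2/k'}$. Terms with $r^2\le k$ are dominated, up to constants, by the term at $r^2=k$. Writing $x=r^2$, we get

$$\mathrm{Rate}(1)\approx\frac1k\sup_{0\le x\le K\log n}\min\Big\{k^{-\beta}e^{-x/K},\ \frac{k^{d/2}}{n_1}e^{x/k-x/K},\ \frac{k^{d/2}}{n_2}e^{x/k'-x/K}\Big\}.$$

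The middle function increases and is the smallest at $x=0$. The other two decrease. The supremum is attained at the first crossing, which occurs by $x=k\log n$. The two possible crossing values give the two terms in the proposition. ∎

## D Basics on Wishart Matrices

Let $k\ge d+4$ and $\nu=k-d+1$.

**Lemma D.1.** *Let $\zeta=a+i\omega$ and $r=|\omega|$.*

*(a) For measurable $\Psi\ge0$, $\ \mathbb E[\det(A)^{-1}\Psi(\Sigma)]\le e^{d/2}\,\mathbb E\Psi(V)$.*

*(b) We have $0\le-(\log\lambda_k)'\le\sqrt2$ and $\lambda_k(r)\ge e^{-r^2/(\nu-2)}$. For $t\ge1$, $\lambda_k(tr)\ge\lambda_k(r)^{t^2}$. For $K\ge k$, the ratio $\lambda_K/\lambda_k$ is nondecreasing, and hence at least one.*

*(c) $\mathbb Ee^{-\omega^\top V\omega}=\lambda_k(r)$ and $\mathbb Ee^{-|\zeta|_V^2}\ge\lambda_k(r)\lambda_k(|a|)$.*

*(d) $\mathbb E[(|V\omega|^2+\|V\|^2)e^{-\omega^\top V\omega}]\lesssim J_k(r)$.*

*(e) For $r\ge1$ and any constant $C\ge0$, $\ \mathbb E[|\Sigma\omega|^2e^{-\omega^\top\Sigma\omega-C\operatorname{tr}V}]\gtrsim J_k(r)$.*

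*Proof.* The Wishart density is $q(W)\propto\det(W)^{(k-d-1)/2}e^{-\operatorname{tr}W/2}$. Since $\det A=\det W/\det(W+I)\le1$,

$$q(W)=e^{d/2}\det(A)^{(k-d-1)/2}q(W+I)\le e^{d/2}\det(A)\,q(W+I).$$

A change of variables proves (a).

By rotation, let $\omega$ point along the first axis. Block inversion gives

$$V=S^{-1}vv^\top+\operatorname{diag}(0,W_{22}^{-1}),\qquad v=(1,-W_{22}^{-1}W_{21}).$$

The Schur complement $S$ has law $\chi^2_\nu$ and is independent of $(W_{21},W_{22})$ (Muirhead, 1982, Theorem 3.2.10). In particular, $\omega^\top V\omega=r^2/S$.

Let $\mathbb E^{(r)}$ denote expectation tilted by $e^{-r^2/S}$. The tilt changes only the law of $S$, which increases stochastically with $r$. The matrix $V$ decreases as $S$ increases. So $\mathbb E^{(r)}e^{-a^\top Va}\ge\lambda_k(|a|)$, which proves (c).

Integration by parts against the tilted density, which is proportional to $s^{\nu/2-1}e^{-s/2-r^2/s}$, gives

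$$(\nu-2)\,\mathbb E^{(r)}S^{-1}+2r^2\,\mathbb E^{(r)}S^{-2}=1,\qquad \mathbb E^{(r)}S=\nu+2r^2\,\mathbb E^{(r)}S^{-1}.$$

Therefore $\mathbb E^{(r)}S^{-2}\le1/(2r^2)$ and $\mathbb E^{(r)}S\le\nu+\sqrt2\,r$.

It follows that $-(\log\lambda_k)'=2r\,\mathbb E^{(r)}S^{-1}\le\sqrt2$. The next two claims in (b) are instances of Jensen's inequality. The last holds because $\lambda_K/\lambda_k$ is proportional to $\mathbb E^{(r)}S^{(K-k)/2}$.

Each diagonal entry of $V$ has the law of $1/S$. Hence

$$\mathbb E^{(r)}(\operatorname{tr}V)^2\le\mathbb E(\operatorname{tr}V)^2\le d^2\,\mathbb ES^{-2}\lesssim k^{-2}.$$

Since $|v|^2/S^2\le(\operatorname{tr}V)^2$, independence also gives $\mathbb E|v|^2\le d^2$. Thus

$$\mathbb E^{(r)}|V\omega|^2=r^2\,\mathbb E|v|^2\;\mathbb E^{(r)}S^{-2}\lesssim r^2\min\{r^{-2},k^{-2}\},$$

and (d) follows.

Finally, $e^{-\operatorname{tr}V}V\preceq\Sigma\preceq V$, so $|\Sigma\omega|\ge e^{-\operatorname{tr}V}r/S$. By Jensen's inequality, the expectation in (e) is at least

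$$r^2\lambda_k(r)\,\big(\mathbb E^{(r)}S\big)^{-2}\exp\big(-(C+2)\,\mathbb E^{(r)}\operatorname{tr}V\big)\gtrsim J_k(r).\qquad∎$$

**Lemma D.2.** *Uniformly in $k$ and $r$,*

$$\lambda_k(r)\asymp\sqrt{\frac\nu{\nu+r}}\;e^{-\psi(\nu,r)},\qquad \psi(\nu,r)\asymp\frac{r^2}{\nu+r}.$$

*If $k\ge\log^2n$ and $r^2\lesssim k\log n$, then $\lambda_k(r)\asymp e^{-r^2/k}$.*

*Proof.* By Stirling's formula, $\lambda_k(r)\asymp\sqrt\nu\int e^{-\Phi(t)}dt$, where

$$\Phi(t)=r^2e^{-t}+\tfrac12\big(e^t-\nu-\nu(t-\log\nu)\big).$$

This convex function has its minimum $\psi(\nu,r)$ at $e^t=s$, with $s$ as in Section 5.2. At that point, $\Phi''=s-\nu/2\asymp\nu+r$. Since $|\Phi'''|\le\Phi''$, the curvature changes by at most a factor $e$ within distance one of the minimum. Convexity controls the tails beyond that distance. The integral is therefore $\asymp(\nu+r)^{-1/2}e^{-\psi(\nu,r)}$.

From $s-\nu=2r^2/s$ and $\psi\le\Phi(\log\nu)$, we obtain

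$$r^2/s\le\psi\le\min\{2r^2/s,\ r^2/\nu\}.$$

This gives the second claim, and also $0\le r^2/\nu-\psi\le2r^4/\nu^3$. In the stated range, $r/\nu$, $r^4/\nu^3$ and $r^2/\nu-r^2/k$ are all $O(1)$, which gives the last claim. ∎
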